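# Dimension-Dependent I/O Lower Bounds for Exact Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bounded deterministic programs over $+,-,\times,\div,\exp$ that compute exact softmax attention on $n\times d$ real inputs with an $M$-word cache, where $n,d\ge2$ and $M\ge d^2$. Mausberg proved that they need $\Omega(nd+n^2/M)$ transfers, while FlashAttention uses $O(nd+n^2d^2/M)$. With no further assumption on the program, we raise the lower bound to

$$\Omega\Big(\min\Big\{nd+\frac{n^2d^2}{M},\ \Lambda\Big(nd+\frac{n^2}{M}\Big)\Big\}\Big),\qquad \Lambda=\frac{\log(2+n/d)}{\log(2+nd/M)}.$$

Thus FlashAttention is optimal in this model, up to an absolute constant, whenever $\nu=n/d\ge4$ and $nd/M\le\max\{\log\nu/\log\log\nu,\ \nu^{1/d^2}\}$. The unconditional gain is unbounded but at most logarithmic.

We also prove the full bound $\Omega(nd+n^2d^2/M)$ at every sequence length when the exponential arguments are polynomials with no monomial $Q_{i\ell}K_{jm}$ for $\ell\ne m$. This admits coordinate products and partial dot products. Both proofs use Ax's theorem to rescale the exponentials of a correct program, which turns its execution into a multiparty protocol in which the $n^2$ scores vary independently.

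## 1 Introduction

Let $Q,K,V\in\mathbb R^{n\times d}$, and let $q_i,k_j$ be the rows of $Q,K$. The attention output $Y$ is defined by

$$W_{ij}=\exp(q_i\cdot k_j),\qquad A_{ij}=\frac{W_{ij}}{\sum_{j'}W_{ij'}},\qquad Y=AV.\tag{1}$$

We write $\mathrm{IO}$ for the worst-case number of words that a program for (1) moves between slow memory and a cache of $M$ words.

For $M\ge d^2$, tiling achieves $O(nd+n^2d^2/M)$ [DFE+22, Theorem 2; Mau, Appendix B]. Mausberg [Mau, Theorem 1.1] proved $\mathrm{IO}\ge(nd+n^2/M)/32$ without prescribing any intermediate value. For $n\le Md$, that bound has the order of the output size. For larger $n$, it is a factor of order $d^2$ below tiling. The same theorem gives the tiling bound when every exponential argument is a polynomial in the scores $q_i\cdot k_j$. We strengthen both statements. Throughout, $\log$ has base two.

**Theorem 1.1 (Exact attention).** *Let $n\ge2$, $d\ge2$, and $M\ge d^2$, and put*

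$$\Lambda=\frac{\log(2+n/d)}{\log(2+nd/M)}\ \ge 1.$$

*Every bounded deterministic program in the model of Section 2 that computes (1) satisfies*

$$\mathrm{IO}\ge\frac1{300}\min\Big\{nd+\frac{n^2d^2}{M},\ \Lambda\Big(nd+\frac{n^2}{M}\Big)\Big\}.\tag{2}$$

*Suppose further that, on some open execution path, each exponential argument is a polynomial in the inputs in which the monomials $Q_{i\ell}K_{jm}$ with $\ell\ne m$ have coefficient zero. Then*

$$\mathrm{IO}\ge\frac1{16}\Big(nd+\frac{n^2d^2}{M}\Big).\tag{3}$$

The first bound determines the complexity in two ranges where the earlier gap was unbounded.

**Corollary 1.2 (Unconditional optimality).** *In the setting of (2), assume $\nu=n/d\ge4$ and put $\lambda=\log\nu/\log\log\nu$. The following hold with absolute constants.*

1. *If $nd/M\le\max\{\lambda,\nu^{1/d^2}\}$, the least possible cost is $\Theta(nd+n^2d^2/M)$.*
2. *If $nd/M\ge\lambda$, every program has $\mathrm{IO}=\Omega(\lambda\,nd)$.*

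For fixed $d$, the first statement covers caches down to order $n^{1-1/d^2}$. In that range the constant multiplying $n^2/M$ is $\Theta(d^2)$. The second statement is superlinear in the input size even when $n\le Md$.

We do not close the gap for all parameters. If $nd/M$ is a fixed positive power of $n/d$, then $\Lambda$ is bounded.

The hypothesis of (3) constrains only coefficients of degree two. It holds for polynomials in the scores. It also holds for polynomials in the coordinate products $Q_{i\ell}K_{j\ell}$ and the entries of $V$. The full bound in [Mau] covers coordinate products only under an additional condition, such as multiplying out the kernels. Here the exponentials may be combined in any way.

The proofs start from a deformation of the program. Fix a generic input. Multiply the result of each instruction $\exp(a)$ by $\exp\langle\theta,\pi a\rangle$, where $\pi a$ is the mixed $Q,K$ Hessian of $a$ and $\theta$ is a small $nd\times nd$ matrix. Ax's theorem shows that every cancellation in the program survives. The program now computes attention with an arbitrary small bias added to each score. An epoch of $M$ transfers, however, sees only a compression of $\theta$ of size at most $2M\times2M$, together with $O(M)$ other numbers.

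A rank estimate for the Hessian in $\theta$ gives (3). For (2), we cover the epochs by $r$ classes and take an $r$-fold difference, using for each class a direction that it cannot see. The contributions of all epochs cancel, and a dimension count bounds the number of scores that no class sees. A random cover leaves too many such scores unless the execution is long.

The deformation also gives $\mathrm{IO}\ge M(d^\omega-1)$ for $n>2Md$, where $\omega$ is the exponent of matrix multiplication (Theorem 6.1). At $n=2Md+1$, this is a polynomial improvement unless $\omega=2$.

**Prior work.** The closest result is [Mau], from which we take the machine model, open execution paths, and epoch boundaries. The limiting argument in Lemma 3.1 and the column-space count in Lemma 5.2 adapt its Theorem 5.5 and Lemma 5.1. Partitioning an execution by transfers goes back to Hong and Kung [HK81]. Saha and Ye [SY24] prove the tiling bound for programs that compute $QK^{\mathsf T}$. Recent optimality results for cache-oblivious and higher-order attention also assume that the scores are computed [BCCG26, GCL26]. We know of no earlier bound of larger order than $nd+n^2/M$ for unrestricted programs in this model.

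Mixed Hessian rank is Abelson's method [Abe80]; see [BDH+26] for recent applications. Saha, Xu, Ye, and Yu [SXYY26] add free biases to attention scores and differentiate in reverse mode [BS83] to obtain circuit bounds in terms of $\omega$. They create the biases by enlarging the head dimension. Our deformation keeps the dimension and the schedule. The independence statement behind it follows from Ax's theorem [Ax71] and is a form of Risch's structure theorem [Ris79].

Lemma 5.1 is an analytic counterpart of the number-on-the-forehead bound of Babai, Nisan, and Szegedy [BNS92], who also group time segments into players. As in geometric rank [KMZ20], codimension replaces probability. The random cover and the ratio of logarithms in $\Lambda$ resemble cell sampling [PTW10, Lar12].

## 2 The machine and its epochs

We use the model of [Mau, Section 2]. There are $M$ fast real registers and unlimited slow memory. Inputs start in slow memory, and outputs must be stored at separate slow addresses. Each scalar load or store is one transfer.

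On registers, a program may copy, compare, and apply $+,-,\times,\div,\exp$. Executed divisions must have nonzero denominators. Real constants may be arbitrary but cannot depend on the input. Addresses come from discrete control, and no instruction converts a real word to an integer. A program is *bounded* if its instruction count has a finite maximum for each $(n,d,M)$. There is no other limit on work or recomputation.

Write $x=(Q,K,V)$. An *open execution path* is a fixed sequence of instructions and addresses followed on a nonempty connected open set $O$ of inputs.

**Lemma 2.1 (Paths and epochs; [Mau, Lemmas 2.1 and 3.1]).** *A bounded attention program has an open execution path. On any such path, all values are analytic on $O$. If the path makes $I$ transfers, it splits into $N$ consecutive epochs with*

$$nd\le I\le MN\le I+M.\tag{4}$$

*Each epoch is a straight-line computation from constants and at most $2M$ incoming values to at most $2M$ outgoing values. Every incoming value is an input, a constant, or an outgoing value of an earlier epoch. Every output is an outgoing value.*

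*Proof.* Each instruction preserves analyticity. At a comparison, the tested function is either identically zero or has a fixed nonzero sign on a smaller connected open set. Finitely many such restrictions fix a path.

Cut the path into $N=\lceil I/M\rceil$ pieces of at most $M$ transfers. The incoming values of a piece are its initial registers and the loaded values that predate it. Its outgoing values are its stores and final registers. The output requires $nd$ stores. ∎

Fix such a path. Since $\mathrm{IO}\ge I$, it suffices to bound $I$. Comparisons play no further role.

## 3 Deforming the exponentials

Call $x_1$ a *reference point* if all exponential arguments on the path extend analytically to a common connected open set containing $O$ and $x_1$. Every point of $O$ qualifies. If the arguments are polynomials, so does the origin. Fix a reference point and define

$$\pi a=\Big(\frac{\partial^2a}{\partial Q_{i\ell}\,\partial K_{jm}}(x_1)\Big)_{(i,\ell),(j,m)}\in\mathbb R^{nd\times nd}.$$

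This map is linear and vanishes on constants. It sends $q_i\cdot k_j$ to

$$S_{ij}=(e_ie_j^{\mathsf T})\otimes I_d .$$

Let $L_t$ be the span of $\pi a$ over the exponential arguments $a$ of epoch $t$. For subspaces $U,Z\subseteq\mathbb R^{nd}$, we identify $U\otimes Z$ with the matrices whose columns lie in $U$ and whose rows lie in $Z$.

**Lemma 3.1 (The view of an epoch).** *There are subspaces $U_t,Z_t\subseteq\mathbb R^{nd}$ of dimension at most $2M$ such that $L_t^0=L_t\cap(U_t\otimes Z_t)$ has codimension at most $4M$ in $L_t$.*

*Proof.* Let $\mathcal A$ be the real span of the epoch's exponential arguments. At any $x\in O$, their gradients lie in the span of the gradients of the incoming values. Hence $a\mapsto\nabla a(x)$ has rank at most $2M$ on $\mathcal A$. Its minors are analytic in $x$, so the same bound holds near $x_1$.

The space $\mathcal A'=\{a\in\mathcal A:\nabla a(x_1)=0\}$ has codimension at most $2M$. For $a\in\mathcal A'$, let $H_a$ be its full Hessian at $x_1$. Then

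$$H_ay=\lim_{\tau\to0}\tau^{-1}\nabla a(x_1+\tau y).$$

Thus $a\mapsto H_ay$ has rank at most $2M$ on $\mathcal A'$ for every $y$. Choose $y_0$ maximising this rank. Let $\mathcal A''$ be the kernel and $R$ the image at $y_0$.

We claim that $H_ay\in R$ for all $a\in\mathcal A''$ and all $y$. This is the standard argument for matrix spaces of bounded rank [Fla62]. Choose a basis $H_{a_1}y_0,\dots,H_{a_\rho}y_0$ of $R$. If $H_ay\notin R$, then for small $\tau\ne0$ the vectors

$$H_{a_1}(y_0+\tau y),\ \dots,\ H_{a_\rho}(y_0+\tau y),\quad H_a(y_0+\tau y)=\tau H_ay$$

are independent. This contradicts maximality.

By symmetry, both the rows and the columns of $H_a$ lie in $R$ for $a\in\mathcal A''$. Let $U_t$ and $Z_t$ be the projections of $R$ to the $Q$ and $K$ coordinates. Then $\pi\mathcal A''\subseteq U_t\otimes Z_t$, and $\mathcal A''$ has codimension at most $4M$ in $\mathcal A$. ∎

Nested exponentials are controlled by the following published result.

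**Theorem 3.2 (Ax [Ax71, Theorem 3]).** *Let $\mathcal F$ be a field of characteristic zero with a set $\Delta$ of derivations whose common kernel is $C$. Let $b_1,\dots,b_s,\zeta_1,\dots,\zeta_s\in\mathcal F^\times$ satisfy $\partial\zeta_\mu=\zeta_\mu\,\partial b_\mu$ for all $\partial\in\Delta$. If the $b_\mu$ are $\mathbb Q$-linearly independent modulo $C$, then*

$$\operatorname{trdeg}_C C(b,\zeta)\ge s+\operatorname{rank}(\partial b_\mu)_{\mu,\partial}.$$

Take the additive group generated by all exponential arguments and all $n^2$ scores, modulo constant functions. It is finitely generated and torsion-free. Choose a basis represented by integer combinations $b_1,\dots,b_s$ of these generators, and put $\zeta_\mu=e^{b_\mu}$.

Each executed exponential and each $W_{ij}$ is a constant times a Laurent monomial in $\zeta$. Consequently, every value on the path and every $b_\mu$ lies in $\mathbb R(x,\zeta)$.

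**Lemma 3.3 (Independence).** *The $3nd$ inputs and $\zeta_1,\dots,\zeta_s$ are algebraically independent over $\mathbb R$.*

*Proof.* Apply Theorem 3.2 in the fraction field of the analytic functions on $O$, with the input partial derivatives. If $\rho$ is the rank of the Jacobian of $b$, then $\mathbb R(b,\zeta)$ has transcendence degree at least $s+\rho$.

Choose $3nd-\rho$ input coordinates whose gradients are independent modulo those of $b$. In characteristic zero, an element algebraic over a field has its gradient in the span of the gradients of that field's generators. Since $\nabla\zeta_\mu=\zeta_\mu\nabla b_\mu$, the chosen coordinates are algebraically independent over $\mathbb R(b,\zeta)$. Hence $\mathbb R(x,\zeta)$ has transcendence degree at least $3nd+s$, which is the number of its generators. ∎

Each value $w$ therefore equals $r_w(x,\zeta)$ for a unique rational function $r_w$. Choose $x_0\in O$ such that:

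- the denominators of these finitely many rational functions are nonzero at $(x_0,\zeta(x_0))$;
- the numbers $v_j=V_{j1}$ are distinct;
- $v_j\ne Y_{i1}$ for all $i,j$.

Each condition excludes the zeros of finitely many nonzero analytic functions. For the last one, note that $\partial(V_{j1}-Y_{i1})/\partial V_{j1}=1-A_{ij}>0$.

For $\theta\in\mathbb C^{nd\times nd}$, let $\langle\theta,\cdot\rangle$ be the entrywise bilinear pairing. We write $\theta|_L$ for its restriction to a subspace $L$, and put $\sigma_{ij}=\langle\theta,S_{ij}\rangle$.

The *deformed path* runs the fixed instruction sequence on $x_0$ with one change. An instruction whose original argument was the function $a$ ignores its operand and returns

$$\exp\big(a(x_0)+\langle\theta,\pi a\rangle\big).$$

**Lemma 3.4 (Deformation).** *For $\theta$ near zero, the deformed path is defined, and its first output column has entries*

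$$y_i(\theta)=\frac1{D_i(\theta)}\sum_jW_{ij}(x_0)e^{\sigma_{ij}}v_j,\qquad D_i(\theta)=\sum_jW_{ij}(x_0)e^{\sigma_{ij}}.$$

*Proof.* Substitute $x\mapsto x_0$ and $\zeta_\mu\mapsto\zeta_\mu(x_0)e^{\langle\theta,\pi b_\mu\rangle}$. By Lemma 3.3, this is a well-defined ring homomorphism on the elements of $\mathbb R(x,\zeta)$ that are regular at $(x_0,\zeta(x_0))$. Its values are holomorphic germs in $\theta$.

It respects addition, subtraction, and multiplication. It respects executed divisions because their denominators are nonzero at $\theta=0$. If $a=c+\sum_\mu n_\mu b_\mu$ with integers $n_\mu$, it sends $e^a=e^c\prod_\mu\zeta_\mu^{n_\mu}$ to $\exp(a(x_0)+\langle\theta,\pi a\rangle)$.

By induction, it sends each original value to the corresponding deformed value. It also sends $W_{ij}$ to $W_{ij}(x_0)e^{\sigma_{ij}}$. Apply it to the identity $Y_{i1}\sum_jW_{ij}=\sum_jW_{ij}V_{j1}$. ∎

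Put $F=\sum_iy_i$ and $A_{ij}(\theta)=W_{ij}(x_0)e^{\sigma_{ij}}/D_i(\theta)$. Direct differentiation gives

$$\nabla F(\theta)=\sum_{i,j}\gamma_{ij}(\theta)S_{ij},\qquad \gamma_{ij}(\theta)=A_{ij}(\theta)\big(v_j-y_i(\theta)\big).\tag{5}$$

Our choice of $x_0$ makes every $\gamma_{ij}(0)$ nonzero. The schedule gives a second expression for the same gradient.

**Proposition 3.5 (The gradient identity).** *For each epoch $t$, there are a holomorphic map $m_t(\theta)$ with at most $8M$ components and a holomorphic map $g_t$ with values in the complex span of $L_t$, such that near zero*

$$\nabla F(\theta)=\sum_{t=1}^Ng_t\big(m_t(\theta),\ \theta|_{L_t^0}\big).\tag{6}$$

*Proof.* Temporarily let each epoch use its own small functional $\eta_t$ on $L_t$ in place of $\theta|_{L_t}$. Its outgoing vector is then a holomorphic function $\Phi_t(c_t,\eta_t)$ of its incoming vector $c_t$ and of $\eta_t$. Composing the epochs and summing the first output column defines a function $G(\eta_1,\dots,\eta_N)$. By Lemma 3.4,

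$$F(\theta)=G(\theta|_{L_1},\dots,\theta|_{L_N}).$$

The variable $\eta_t$ affects $G$ only through the outgoing vector of epoch $t$. Let $\alpha_t$ be the gradient of the final sum with respect to that vector. The chain rule gives

$$\frac{\partial G}{\partial\eta_t}=\alpha_t^{\mathsf T}\,\frac{\partial\Phi_t}{\partial\eta_t}(c_t,\eta_t).$$

This is an element of the complex span of $L_t$, and these elements sum to $\nabla F$ when $\eta_t=\theta|_{L_t}$.

Let $m_t$ list $c_t$, $\alpha_t$, and the pairings of $\theta$ with a basis of a complement of $L_t^0$ in $L_t$. It has at most $2M+2M+4M$ components. Together with $\theta|_{L_t^0}$, it determines the displayed expression holomorphically. ∎

## 4 Mixed Hessians and the restricted bound

The next theorem interpolates between no restriction, when $h=1$, and the restriction in (3), when $h=d$.

**Theorem 4.1 (Separated coordinates).** *Let $n,d\ge2$ and $M\ge d^2$. Partition $[d]$ into $h$ nonempty groups. Suppose an open execution path has a reference point at which every exponential argument $a$ satisfies $\partial^2a/\partial Q_{i\ell}\partial K_{jm}=0$ whenever $\ell$ and $m$ lie in different groups. Then*

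$$I\ge\frac1{16}\Big(nd+\frac{n^2h^2}{M}\Big).$$

*Proof.* Let $\mathcal X_c$ be the space of matrices supported on the entries with both $\ell$ and $m$ in group $c$. Let $\mathrm{pr}_c$ be the coordinate projection onto it. Write $H$ for the derivative of $\nabla F$ at zero. We estimate the ranks of the $h^2$ blocks $\mathrm{pr}_c H|_{\mathcal X_{c'}}$ in two ways.

The map $\theta\mapsto\sigma$ is surjective on each $\mathcal X_{c'}$, and the matrices $\mathrm{pr}_cS_{ij}$ are independent. By (5), each block has the same rank as $\partial\gamma/\partial\sigma$ at zero. That matrix is block diagonal in $i$, with $n\times n$ blocks

$$\operatorname{diag}(\gamma_i)-\gamma_iA_i^{\mathsf T}-A_i\gamma_i^{\mathsf T}.$$

Here $\gamma_i$ and $A_i$ list the entries of row $i$ at $\theta=0$. The diagonal term is invertible, so every block of $H$ has rank at least $n(n-2)$.

For the upper bound, the hypothesis says that the matrices in $L_t^0$ are block diagonal with respect to the groups. The sum of their column spaces therefore splits by group, into parts of dimensions $u_c$. The sum of their row spaces splits into parts of dimensions $z_c$. Lemma 3.1 gives

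$$\sum_cu_c\le2M,\qquad\sum_cz_c\le2M,\qquad\dim \mathrm{pr}_cL_t^0\le u_cz_c .$$

Let $H_t$ be the derivative at zero of term $t$ in (6). Its image lies in the complex span of $L_t$, so $\mathrm{pr}_cH_t$ has rank at most $u_cz_c+4M$. It also factors through $Dm_t(0)$ and $\theta\mapsto\theta|_{L_t^0}$, so its restriction to $\mathcal X_{c'}$ has rank at most $u_{c'}z_{c'}+8M$. By Cauchy–Schwarz and $h^2\le M$,

$$\begin{aligned}\sum_{c,c'}\operatorname{rank}\big(\mathrm{pr}_cH_t|_{\mathcal X_{c'}}\big)&\le\sum_{c,c'}\min\{u_cz_c,u_{c'}z_{c'}\}+8Mh^2\\&\le\Big(\sum_c\sqrt{u_cz_c}\Big)^2+8Mh^2\le12M^2.\end{aligned}$$

Summing over epochs gives $h^2n(n-2)\le12M^2N$. By (4),

$$I\ge\frac{h^2n(n-2)}{12M}-M.$$

If $M\le nh/15$, then $n\ge15d\ge30$. The right side is then at least $(7/90-1/225)\,n^2h^2/M\ge n^2h^2/(15M)$. If $M>nh/15$, then $n^2h^2/M<15nd\le15I$. In both cases $n^2h^2/M\le15I$. Adding $nd\le I$ proves the theorem. ∎

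*Proof of the restricted bound in Theorem 1.1.* Take $h=d$ and use the origin as the reference point. For a polynomial $a$, the entries of $\pi a$ are the coefficients of the monomials $Q_{i\ell}K_{jm}$. ∎

For $h=1$, the hypothesis is empty. Hence every open path satisfies

$$nd+\frac{n^2}{M}\le16I.\tag{7}$$

## 5 Boxes and the unconditional bound

We now allow arbitrary exponential arguments and take any reference point in $O$. On a level set of the maps $m_t$, each term of (6) depends only on the view of its epoch. The following lemma limits such decompositions.

**Lemma 5.1 (Boxes).** *Let $S_p$, $p\in P$, be independent vectors in a finite-dimensional complex space $X$, and let $X_1,\dots,X_r$ be subspaces. Let $m$ be a holomorphic map from a neighbourhood of zero in $X^*$ to $\mathbb C^\delta$. Suppose there are nonzero constants $\gamma_p$ and functions $G_c$ such that*

$$\sum_{p\in P}\gamma_pe^{\langle\theta,S_p\rangle}S_p=\sum_{c=1}^rG_c(\theta|_{X_c})\tag{8}$$

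*for all small $\theta$ with $m(\theta)=m(0)$. If $P'\subseteq P$ indexes vectors that are independent modulo $X_c$ for each $c$, then $|P'|\le2^r\delta$.*

*Proof.* By independence modulo $X_c$, there is a linear map $\xi_c:\mathbb C^{P'}\to X^*$ such that $\xi_c(z)$ vanishes on $X_c$ and $\langle\xi_c(z),S_p\rangle=z_p$ for $p\in P'$. For $z=(z_1,\dots,z_r)\in(\mathbb C^{P'})^r$, define a box with corners

$$\theta_J=\sum_{c\in J}\xi_c(z_c),\qquad J\subseteq[r].$$

Let $\mathcal Z$ be the set of small $z$ for which $m(\theta_J)=m(0)$ at every corner. It contains zero and is defined by at most $2^r\delta$ holomorphic equations. Each equation lowers local complex dimension by at most one [Chi89, Chapter 1]. Therefore

$$\dim_0\mathcal Z\ge r|P'|-2^r\delta.$$

For $z\in\mathcal Z$, sum (8) over the corners with signs $(-1)^{|J|}$. Adding $c$ to $J$ does not change $\theta_J|_{X_c}$, so the right side cancels. For $p\in P'$, the coefficient of $S_p$ on the left gives

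$$\gamma_p\prod_{c=1}^r(1-e^{z_{c,p}})=0.$$

Since $z$ is small, each $p\in P'$ has some $c$ with $z_{c,p}=0$. Thus $\mathcal Z$ lies in a finite union of coordinate subspaces of codimension $|P'|$. Comparing dimensions proves the claim. ∎

To apply the lemma, we need many scores that remain independent modulo the view of each class of epochs. For $T\subseteq[N]$, put $L_T^0=\sum_{t\in T}L_t^0$. Fix an order on the pairs $p=(i,j)$ and define

$$\mathrm{Bad}(T)=\big\{p:\ S_p\in L_T^0+\operatorname{span}\{S_{p'}:p'<p\}\big\}.$$

**Lemma 5.2 (Scores seen by a class).** *The matrices $S_p$ with $p\notin\mathrm{Bad}(T)$ are independent modulo $L_T^0$. Moreover,*

$$|\mathrm{Bad}(T)|\le\sum_{t\in T}\dim L_t^0\le4M^2|T|,\qquad|\mathrm{Bad}(T)|\le\frac{4M^2|T|^2}{d^2}.\tag{9}$$

*Proof.* Let $\mathcal S$ be the span of all $S_p$. The pairs outside $\mathrm{Bad}(T)$ form the greedy basis of the image of $\mathcal S$ modulo $L_T^0$. This proves independence and gives $|\mathrm{Bad}(T)|=\dim(\mathcal S\cap L_T^0)$. The first bound follows.

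An element of $\mathcal S\cap L_T^0$ has the form $C\otimes I_d$. Let $E\subseteq\mathbb R^n$ be the sum of the column spaces of all such $C$. Then $E\otimes\mathbb R^d\subseteq\sum_{t\in T}U_t$, so $\dim E\le2M|T|/d$. The sum $E'$ of their row spaces satisfies the same bound. All these matrices $C$ lie in $E\otimes E'$, which proves the second bound. ∎

**Lemma 5.3 (A random cover).** *Let $\kappa$ be a positive integer, and let $T$ contain each epoch independently with probability $1/\kappa$. If*

$$\sum_{t=1}^N|\mathrm{Bad}(\{t\})|\le\frac{n^2}4\qquad\text{and}\qquad\mathbb E|\mathrm{Bad}(T)|\le\frac{n^2}4,$$

*then $n^2\le9MN(8N)^{3\kappa}$.*

*Proof.* Let $P_0$ be the set of pairs outside every $\mathrm{Bad}(\{t\})$, so $|P_0|\ge3n^2/4$. Draw independent copies $T_1,\dots,T_r$ of $T$, where $r=\lceil2\kappa\ln N\rceil+1$. Put

$$P'=P_0\setminus\bigcup_{c=1}^r\mathrm{Bad}(T_c).$$

The average of $\Pr[p\notin\mathrm{Bad}(T)]$ over $p\in P_0$ is at least $2/3$. By convexity,

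$$\mathbb E\,\frac{|P'|}{|P_0|}\ge(2/3)^r\ge2^{-r}.$$

The probability that at least $2\kappa$ epochs remain uncovered is at most

$$N^{2\kappa}(1-1/\kappa)^{2\kappa r}\le\exp(2\kappa\ln N-2r)\le2^{-r-1}.$$

Since $|P'|/|P_0|\le1$, some outcome leaves fewer than $2\kappa$ epochs uncovered and has $|P'|\ge2^{-r-1}|P_0|\ge2^{-r-2}n^2$. Add each uncovered epoch as a singleton class. There are now at most $r+2\kappa$ classes. By Lemma 5.2, the matrices indexed by $P'$ are independent modulo the view of each class. They remain so over $\mathbb C$.

Let $m$ list all the maps $m_t$ and the $2n$ functions $y_i,D_i$. By (4), it has at most $8MN+2n\le9MN$ components. On the level set $m(\theta)=m(0)$, equation (5) gives

$$\gamma_{ij}(\theta)=\gamma_{ij}(0)e^{\sigma_{ij}}.$$

Assign each term of (6) to one class containing its epoch. This yields an identity of the form (8). Lemma 5.1 gives

$$2^{-r-2}n^2\le2^{r+2\kappa}\cdot9MN.$$

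Finally, $r\le2\kappa\ln N+2$ and $4\ln2<3$, so $2^{2r+2\kappa+2}\le N^{3\kappa}2^{2\kappa+6}\le(8N)^{3\kappa}$. ∎

*Proof of the unconditional bound in Theorem 1.1.* Put $B=nd/M$, so that $n^2d^2/M=MB^2$.

Suppose first that $N>B^2/32$. If $B\le1$, then $MB^2\le nd\le I$. If $B>1$, then $M\le I$, and (4) gives $MB^2<32MN\le64I$. In either case,

$$nd+\frac{n^2d^2}{M}\le65I.\tag{10}$$

Now suppose $N\le B^2/32$. Then $B>5$, so $MN\le6I/5$. By (9),

$$\sum_t|\mathrm{Bad}(\{t\})|\le\frac{4n^2N}{B^2}\le\frac{n^2}8.$$

For any $\kappa$ with $\mathbb E|\mathrm{Bad}(T)|\le n^2/4$, Lemma 5.3 therefore gives $n^2\le MB^{6\kappa+2}$. Dividing by $MB=nd$ yields $n/d\le B^{6\kappa+1}$, and hence

$$\Lambda\le6\kappa+1.\tag{11}$$

Either estimate in (9) can supply such a $\kappa$. The first applies when $\kappa\ge16M^2N/n^2$. The second applies when $\kappa\ge6N/B$, because

$$\mathbb E|\mathrm{Bad}(T)|\le\frac{4n^2}{B^2}\Big(\frac N\kappa+\frac{N^2}{\kappa^2}\Big)\le\frac{n^2}8+\frac{n^2}9<\frac{n^2}4.$$

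Take $\kappa=\lceil\beta\rceil$, where $\beta=\min\{6N/B,\ 16M^2N/n^2\}$. Then

$$\beta\Big(nd+\frac{n^2}M\Big)\le22MN\le27I.$$

Combining this with (7) and (11) gives

$$\Lambda\Big(nd+\frac{n^2}M\Big)\le(6\beta+7)\Big(nd+\frac{n^2}M\Big)\le162I+112I<300I.$$

Together with (10), this proves (2). ∎

*Proof of Corollary 1.2.* The upper bound is tiling. If $B\le2$, the output stores already give the matching lower bound. For $B\ge2$, we have $2+B\le B^2$, so

$$\Lambda\ge\frac{\log\nu}{2\log B}.\tag{12}$$

If $B\le\lambda$, then $\lambda\le\log\nu$ gives $\Lambda\ge\lambda/2\ge B/2$. Thus $nd+n^2d^2/M=nd(1+B)\le3\Lambda nd$. If $B\le\nu^{1/d^2}$, then $\Lambda\ge d^2/2$. In both cases (2) proves the first statement.

For the second, run the program with the larger cache $M'=\lceil nd/\lambda\rceil\ge M$. Then $\lambda/2\le nd/M'\le\lambda$, and the first statement applies. ∎

A bound on the number of exponentials enlarges the optimal range. In particular, the next statement applies to every family with $O(n^2d)$ work.

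**Corollary 5.4 (Bounded work).** *In the parameter range of Theorem 1.1, suppose a program executes at most $Cn^2d$ exponentials, where $C$ is a positive integer. If $nd/M\le(n/d)^{1/(52Cd)}$, then $\mathrm{IO}\ge(nd+n^2d^2/M)/65$.*

*Proof.* We may assume $B\ge2$ and, by (10), that $N\le B^2/32$. Since $\sum_t\dim L_t^0\le Cn^2d$, the first estimate in (9) permits $\kappa=4Cd$. Equation (11) gives $\Lambda\le24Cd+1$, whereas (12) gives $\Lambda\ge26Cd$. This is a contradiction. ∎

## 6 A bound from the matrix multiplication exponent

Write $\langle a,b,c\rangle$ for the tensor of multiplying an $a\times b$ matrix by a $b\times c$ matrix. We write $\le$ for restriction and $N\odot\mathcal T$ for a direct sum of $N$ copies of $\mathcal T$. We use the standard inequality $\operatorname{rank}\langle a,a,a\rangle\ge a^\omega$ [BCS97, Chapter 15]. The recursion below is of the kind used by Schönhage [Sch81].

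**Theorem 6.1 (Matrix multiplication).** *If $d\ge2$, $M\ge d^2$, and $n>2Md$, every attention program in the model of Section 2 has $\mathrm{IO}\ge M(d^\omega-1)$.*

*Proof.* Take a reference point in $O$. Let $U_t'$ and $Z_t'$ be the spans of the $Q$-gradients and $K$-gradients of the incoming values of epoch $t$ at that point. Each has dimension at most $2M$.

By the chain rule, the mixed Hessian of an instruction's result is a linear combination of the mixed Hessians of its operands, plus an element of $U_t'\otimes Z_t'$. Inputs and constants have zero Hessian. By induction, every $L_t$ lies in $L'=\sum_{t'}U_{t'}'\otimes Z_{t'}'$. Equations (5) and (6) then put $\sum_{ij}\gamma_{ij}(\theta)S_{ij}$ in $L'$ for all small real $\theta$.

These matrices $\gamma(\theta)$ span all matrices with zero row sums. Indeed, suppose $\sum_{ij}c_{ij}\gamma_{ij}$ vanishes near zero. By analyticity, it vanishes for every real $\sigma$. Row $i$ contributes the covariance of $(c_{ij})_j$ and $(v_j)_j$ under the distribution $A_i(\theta)$. By continuity, we may choose these $n$ distributions arbitrarily. Make row $i$ uniform on $\{j,j'\}$ and all other rows point masses. This gives $(c_{ij}-c_{ij'})(v_j-v_{j'})=0$, so every row of $c$ is constant, as required.

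Hence $S_{ij}-S_{in}\in L'$ for all $i,j$. Set $k_n=0$ and retain $2Md$ queries and $2Md$ other keys. We obtain

$$\langle2Md,d,2Md\rangle\le N\odot\langle2M,1,2M\rangle.$$

Tensoring with $\langle d^j,d^j,d^j\rangle$ and inducting on $j$ gives

$$d^{j\omega}\le\operatorname{rank}\langle2Md^j,d^j,2Md^j\rangle\le4M^2N^j.$$

Letting $j\to\infty$ shows $N\ge d^\omega$. Now apply (4). ∎

At $n=2Md+1$, we have $nd+n^2/M=\Theta(Md^2)$. An $O(nd+n^2/M)$ algorithm at these parameters, with an absolute constant, would therefore imply $\omega=2$.

## 7 What boxes cannot certify

The factor $2^r$ in Lemma 5.1 restricts our argument to $O(\log n)$ classes. That exponential dependence is necessary. The following example plays the role that Grolmusz's protocol [Gro94] plays for the Boolean lower bound.

**Proposition 7.1 (Near-tightness of the box lemma).** *For each $r\ge2$, the hypotheses of Lemma 5.1 can hold with $\delta=2$ and $|P'|=\binom r{\lfloor r/2\rfloor}$.*

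*Proof.* Let $P=P'$ be the family of $\lfloor r/2\rfloor$-element subsets of $[r]$. Let $X$ have a basis $a_p,b_p$, $p\in P$, regarded as coordinate functions on $X^*$. Put $S_p=a_p+b_p$. Let $X_c$ be spanned by the $a_p$ with $c\notin p$ and the $b_p$ with $c\in p$. It contains exactly one of $a_p,b_p$ for each $p$, so the $S_p$ are independent modulo $X_c$.

Take $m=(\sum_pe^{a_p},\sum_pe^{b_p})$ and differentiate the identity

$$\sum_pe^{a_p+b_p}=\Big(\sum_pe^{a_p}\Big)\Big(\sum_pe^{b_p}\Big)-\sum_{p\ne p'}e^{a_p+b_{p'}}.$$

On the level set $m=m(0)$, each term in the gradient of the right side depends only on some $a_p$, some $b_p$, or some $a_p+b_{p'}$ with $p\ne p'$. Each basis vector lies in some $X_c$. The last form lies in $X_c$ for any $c\in p'\setminus p$. Collecting terms by $c$ gives (8). ∎

This example concerns the lemma and is not an attention algorithm. It shows that an argument with many more classes must use more about the spaces $U_t\otimes Z_t$ than the independence of the scores modulo each view. Outside the ranges of Corollaries 1.2 and 5.4 and the class of Theorem 4.1, we make no claim that tiling is optimal.

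## References

[Abe80] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM* 27, 1980.

[Ax71] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 252–268, 1971.

[BCCG26] R. Bentley, R. Chowdhury, Y. Chen, and A. Gregory. Locality, parallelism, and sparsity in exact self-attention on multicores. arXiv:2612.47712.

[BCS97] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory.* Springer, 1997.

[BDH+26] M. Blanc, P. Dwivedi, M. R. D. Hansen, N. Limaye, and M. Mahajan. Tight lower bounds for algebraic communication and applications. arXiv:2609.17082.

[BNS92] L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. Syst. Sci.* 45, 1992.

[BS83] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.* 22, 1983.

[Chi89] E. M. Chirka. *Complex Analytic Sets.* Kluwer, 1989.

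[DFE+22] T. Dao, D. Y. Fu, S. Ermon, A. Rudra, and C. Ré. FlashAttention: Fast and memory-efficient exact attention with IO-awareness. *NeurIPS*, 2022.

[Fla62] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.* 37, 1962.

[GCL26] A. Givans, M. Crawshaw, and M. Liu. FlashBoB: I/O-efficient exact backward-over-backward for softmax attention. arXiv:2609.24089.

[Gro94] V. Grolmusz. The BNS lower bound for multi-party protocols is nearly optimal. *Inform. and Comput.* 112, 1994.

[HK81] J.-W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. *STOC*, 1981.

[KMZ20] S. Kopparty, G. Moshkovitz, and J. Zuiddam. Geometric rank of tensors and subrank of matrix multiplication. *CCC*, 2020.

[Lar12] K. G. Larsen. Higher cell probe lower bounds for evaluating polynomials. *FOCS*, 2012.

[Mau] S. Mausberg. An I/O lower bound for exact attention. Manuscript.

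[PTW10] R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.

[Ris79] R. H. Risch. Algebraic properties of the elementary functions of analysis. *Amer. J. Math.* 101, 1979.

[Sch81] A. Schönhage. Partial and total matrix multiplication. *SIAM J. Comput.* 10, 1981.

[SXYY26] B. Saha, Y. Xu, C. Ye, and H. Yu. On the computational hardness of transformers. arXiv:2603.11332.

[SY24] B. Saha and C. Ye. I/O complexity of attention, or how optimal is FlashAttention? *ICML*, 2024. arXiv:2402.07443.
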